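# Anonymous Deterministic Group Strategy-Proof Facility Location Is Robust in All Directions but One

Claude

*Autonomous unpublished manuscript*

## Abstract

Zampetakis and Zhang (2023) convert robust estimators into approximately group strategy-proof facility location mechanisms. We ask how much better a mechanism can do if it need only deter lies from which every liar profits. For deterministic anonymous single-facility mechanisms in $\mathbb R^d$, we prove the following.

(i) The reduction has a converse up to one dimension. If no lie within a coalition of size $k$ gains every liar more than $\varepsilon$, then all outcomes reachable by changing $k/4$ reports lie within $O(\varepsilon)$ of a line. The constant is absolute.

(ii) Let the prior be Gaussian, with unknown mean and orientation and with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, $d\ge2$. Let coalitions be any small fraction $\alpha$ of the agents, chosen after sampling. As the population grows, asymptotically optimal social cost forces

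$$\varepsilon=\Omega\Big(\alpha\sqrt{\lambda_2}+\min\Big\{\alpha\sqrt{\lambda_1},\ \frac{\alpha^2\lambda_1}{\sqrt{\lambda_2+\dots+\lambda_d}}\Big\}\Big).$$

(iii) If $\lambda_2+\dots+\lambda_d\le\lambda_1$, which always holds in the plane, a mechanism that knows $\alpha$ and the eigenvalues attains this bound. The bound can be far below $\alpha\sqrt{\lambda_1}$, the best that robustness can certify.

## 1 INTRODUCTION

In facility location, $n$ agents report points in $\mathbb R^d$, a mechanism chooses one point, and each agent pays its distance to that point. Zampetakis and Zhang (2023) studied this problem for agents drawn from a prior. They observed that if $k$ reports can move an estimator only slightly, then $k$ agents can gain only slightly by lying. Robust statistics therefore supplies approximately group strategy-proof mechanisms.

Their guarantee bounds the gain of each coalition member. The customary notion of group strategy-proofness asks for less: a lie is a threat only if all the liars profit. On the real line the difference is large. A coalition may be able to move the median a long way, but never to the benefit of all its members (Moulin, 1980). Lower bounds for robust estimation thus do not by themselves limit incentives. This leaves a basic question:

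*In several dimensions, how far can group strategy-proofness go beyond robustness?*

### 1.1 Our Contributions

We consider deterministic anonymous mechanisms for one facility. We call the customary notion *weak* and that of Zampetakis and Zhang *memberwise*. In both, coalition members may have arbitrary true locations.

**A converse to the reduction.** Our first theorem confines the advantage of the median to a single direction. It needs no assumption on the prior or the social cost, and no continuity or equivariance.

**Theorem 1.1** (Informal; see Theorem 3.1)**.** *If a deterministic anonymous mechanism is weakly $(\varepsilon,k)$-group strategy-proof at a profile, then the outcomes obtained by changing at most $k/4$ reports lie within $O(\varepsilon)$ of a line.*

The median shows that the line cannot be replaced by a point. Dictatorship shows that anonymity is needed.

**The value of the remaining direction.** Now let the agents be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, where $d\ge2$. Put $T=\sqrt{\lambda_2+\dots+\lambda_d}$. Coalitions have size $\alpha n$ for a small fixed $\alpha$ and may depend on the sample. We require asymptotically optimal social cost as $n\to\infty$.

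The best memberwise guarantee is $\Theta(\alpha\sqrt{\lambda_1})$, so no choice of estimator takes the reduction further. If the orientation of the prior is known, the best weak guarantee is $\Theta(\alpha\sqrt{\lambda_2})$. Both facts are in Proposition 5.2. The difficult case is an unknown orientation, because agents can then manipulate the mechanism's estimate of it.

**Theorem 1.2** (Informal; see Theorems 4.1 and 5.1)**.** *In this setting, with unknown mean and orientation, every deterministic anonymous mechanism has weak guarantee*

$$\varepsilon=\Omega\big(\alpha\sqrt{\lambda_2}+\min\{\alpha\sqrt{\lambda_1},\ \alpha^2\lambda_1/T\}\big).$$

*If $T^2\le\lambda_1$, this is attained up to an absolute constant.*

In the plane, with standard deviations $1$ and $\tau\le 1$, the optimal gain has three regimes.

| Thickness | $0<\tau\le\alpha$ | $\alpha\le\tau\le\sqrt\alpha$ | $\sqrt\alpha\le\tau\le1$ |
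|---|---|---|---|
| Optimal gain | $\Theta(\alpha)$ | $\Theta(\alpha^2/\tau)$ | $\Theta(\alpha\tau)$ |

Here the robustness bound $\Theta(\alpha)$ can be improved as far as $\alpha^{3/2}$, and no further. For the thinnest priors, whose principal axis is the easiest to estimate, it can be improved by at most a constant factor.

### 1.2 Related Work

**Strategy-proof facility location.** The closest results to Theorem 1.1 are due to Bordes et al. (2011) and Tang et al. (2020). They show that unanimous, exactly group strategy-proof deterministic mechanisms are dictatorial when $d\ge2$. These theorems need $\varepsilon=0$ and full range, whereas a coalition inside a large population can face an arbitrary range. Zhou (1991) allows general ranges of dimension at least two, but needs exact strategy-proofness and a richer class of preferences. Jia (2026) studies the rigidity of individually strategy-proof mechanisms. El-Mhamdi et al. (2023) relate a single agent's gain under the geometric median to the anisotropy of the prior.

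We borrow the reduction to two blocks of agents, and the continuity of an agent's own cost, from Bordes et al. and Tang et al. We also use option sets (Barberà and Peleg, 1990), moving agents to the outcome (Border and Jordan, 1983), and gaps in option sets (Barberà and Jackson, 1994). One step is a rotation argument in the spirit of Chichilnisky (1980). Our rescaling is modeled on the normalization of sections of convex functions (Caffarelli, 1990).

**Robust statistics.** Iverson et al. (2026) bound from below how far corruptions can move an accurate Gaussian mean estimator. Like them, we couple samples from nearby Gaussians. Such movement bounds apply to the memberwise notion, but do not show that all liars profit. Our mechanism starts from a minimum-distance estimator (Donoho and Liu, 1988). Georgiev and Hopkins (2022) prove an analogous implication from privacy to robustness.

## 2 PRELIMINARIES

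Profiles are written $X=(X_1,\dots,X_n)$. For a point $x\in\mathbb R^d$, we write $x_1$ for its first coordinate and $x_\perp$ for the others. Let $B_k(X)$ be the set of profiles that differ from $X$ in at most $k\le n$ entries. Implied constants are absolute.

### 2.1 Mechanism Design

A mechanism is a map $f:(\mathbb R^d)^n\to\mathbb R^d$. It is *anonymous* if it ignores the order of the reports. When the outcome moves from $y$ to $y'$, an agent at $x$ *gains* $\|x-y\|-\|x-y'\|$.

**Definition 2.1** (group strategy-proofness at a profile)**.** *Consider any set $K$ of at most $k$ agents and any distinct profiles $Z,Z'$ that agree with $X$ outside $K$. The mechanism is weakly $(\varepsilon,k)$-group strategy-proof at $X$ if there is always an $i$ with $Z_i\ne Z_i'$ and*

$$\|f(Z)-Z_i\|\le\|f(Z')-Z_i\|+\varepsilon.$$

*It is memberwise $(\varepsilon,k)$-group strategy-proof at $X$ if this inequality always holds for all $i\in K$.*

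For anonymous mechanisms we treat profiles as multisets. Suppose the weak condition holds at $X$. Among profiles obtained from $X$ by replacing at most $k/4$ points, we have two facts.

- **(F1)** If $Z\ne Z'$, some point of $Z\setminus Z'$ gains at most $\varepsilon$ when $f(Z)$ moves to $f(Z')$.
- **(F2)** If a block of agents located at $w$ can obtain $y$ by changing its reports, then $\|f(Z)-w\|\le\|y-w\|+\varepsilon$. In particular, moving any group to the current outcome changes the outcome by at most $\varepsilon$.

For (F1), order $Z$ to differ from $X$ in at most $k/4$ entries. Then order $Z'$ to differ from $Z$ exactly on $Z\setminus Z'$, which has at most $k/2$ points. Fact (F2) is a special case of (F1).

### 2.2 Gaussian Priors

Let $d\ge2$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$, with nonincreasing entries. By scaling we take $\lambda_1=1$, and we write $\tau=\sqrt{\lambda_2}$. Let $\mathcal G(\Sigma)$ consist of all $\mathcal N(\mu,Q\Sigma Q^\top)$ with $Q$ orthogonal. In Sections 4 and 5, $k=\lfloor\alpha n\rfloor$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small absolute constant.

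**Definition 2.2** (optimal gain)**.** *Let $\varepsilon^*(\Sigma,\alpha)$ be the infimum of those $\varepsilon$ for which some sequence of anonymous mechanisms $f_n$ satisfies the following. For every $G\in\mathcal G(\Sigma)$ with mean $\mu$, and for $X\sim G^n$:*

*(a) $f_n(X)\to\mu$ in probability;*

*(b) with probability tending to one, $f_n$ is weakly $(\varepsilon,k)$-group strategy-proof at $X$.*

Expected distance is convex and uniquely minimized at $\mu$, so (a) is asymptotic optimality of the social cost. Definition 2.4 of Zampetakis and Zhang quantifies over coalitions inside the probability. Condition (b) reads this as allowing the coalition to depend on the sample, and our Gaussian lower bounds use that freedom.

## 3 ROBUSTNESS FROM GROUP STRATEGY-PROOFNESS

**Theorem 3.1** (converse to the reduction)**.** *There is an absolute constant $C$ such that, if $f$ is anonymous and weakly $(\varepsilon,k)$-group strategy-proof at $X$, then $f(B_{k/4}(X))$ lies within distance $C\varepsilon$ of a line.*

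An agent at $p$ ranks outcomes $y$ by

$$a_y(p)=\langle p,y\rangle-\|y\|^2/2,$$

so outcomes can be viewed as affine functions. We need an exact impossibility result for such outcomes, and a rescaling that reduces to it. They are proved in Appendices A and B. Let $D\subset\mathbb R^2$ be the open disc of radius $4$ about $0$.

**Lemma 3.2** (two agents)**.** *Let $\mathcal A$ be a family of affine functions on $\mathbb R^2$ with bounded coefficients. Suppose $H=\sup\mathcal A$ satisfies $H(0)=0$ and $H(p)\ge\|p\|-1$ on $D$. Then there is no choice of $g_{pq}=g_{qp}\in\mathcal A$, for $p,q\in D$, such that*

*(SP) $g_{pq}(p)\ge g_{p'q}(p)$ for all $p,p',q$; and*

*(PO) no $a\in\mathcal A$ exceeds $g_{pq}$ at both $p$ and $q$.*

**Lemma 3.3** (rescaling)**.** *Suppose $R\subseteq\mathbb R^d$ contains the vertices of a triangle with least altitude $w>0$, one of them at $0$. Then there are $h\ge w^2$, an affine map $\Psi:\mathbb R^2\to\mathbb R^d$ and an affine function $b$ with the following properties. Put $\tilde a_y=(a_y\circ\Psi-b)/h$ and $\tilde H=\sup_{y\in R}\tilde a_y$. Then $\tilde H(0)=0$, and for $\|p\|\le5$,*

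$$\|p\|-1\le\tilde H(p)\le M,\qquad\|\Psi(p)\|\le22h/w,$$

*where $M$ is absolute. Moreover, some $\tilde a_y$ is at least $-11$ throughout this disc.*

*Proof of Theorem 3.1.* We first show that every triangle in $f(B_{k/4}(X))$ has least altitude at most $C\varepsilon$. Otherwise there is a sequence of instances with triangles of least altitude $w\ge\varepsilon$ and $\varepsilon/w\to0$.

In each instance, choose $K$ of even size at most $k$ containing the entries changed in the three profiles. Let $R$ be the set of outcomes that $K$ can produce. Put the origin at a vertex of the triangle, apply Lemma 3.3, and let $r=22h/w$. For $p,q\in D$, place half of $K$ at $\Psi(p)$ and half at $\Psi(q)$. If the outcome is $y$, set $g_{pq}=\tilde a_y$. Anonymity gives $g_{pq}=g_{qp}$.

Since $K$ can obtain $0$, one half is within $r+\varepsilon$ of $y$. Both halves are therefore within $4r$ of $y$. If a half located at $x$ gains at most $\varepsilon$ from a move to $y'$, then

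$$a_{y'}(x)-a_y(x)\le\varepsilon\|x-y\|\le4r\varepsilon.$$

Thus (SP) and (PO) hold up to an additive error of $88\varepsilon/w$.

Let $\mathcal A$ consist of the $\tilde a_y$ that are at least $-12$ somewhere in $D$. Its supremum on $D$ is $\tilde H$. Its coefficients are bounded by an absolute constant, because its members are at most $M$ on the disc of radius $5$. Once the error is below $1$, approximate (PO) and the last assertion of Lemma 3.3 give $g_{pq}\in\mathcal A$.

Now take limits along a nonprincipal ultrafilter on the instances. The limiting family consists of all limits of sequences with one member from each $\mathcal A$. It satisfies the hypotheses of Lemma 3.2, and the limits of the $g_{pq}$ satisfy (SP) and (PO) exactly. This is a contradiction.

Consequently, any finite subset of $f(B_{k/4}(X))$ lies within $C\varepsilon$ of the line through its two most distant points. The lines passing within $C\varepsilon$ of $f(X)$ form a compact set, so one line works for the whole image. □

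## 4 A MECHANISM THAT IMPROVES ON ROBUSTNESS

**Theorem 4.1** (upper bound)**.** *If $\lambda_1=1$ and $T\le1$, then $\varepsilon^*(\Sigma,\alpha)=O(\alpha\tau+\min\{\alpha,\alpha^2/T\})$.*

The mechanism takes a median along an estimated principal axis, but softens the votes of agents who are nearly indifferent to movement along that axis.

The *halfspace distance* between two distributions is their largest discrepancy on a halfspace. Fix an enumeration of a countable dense subset of $\mathcal G(\Sigma)$. Let $\widehat G$ be the first member whose halfspace distance to the empirical distribution of the reports is within $1/n$ of the infimum. Let $\widehat\mu$ be its mean and $v$ a unit top eigenvector of its covariance. Below, $A$ is a large absolute constant.

> **Algorithm 1: SOFT-MEDIAN**
>
> **Input:** a profile $Z$, the eigenvalues, and $\alpha$.
>
> 1. Compute $\widehat\mu$ and $v$, and set $\gamma=A\alpha/T$.
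> 2. If $\gamma>1/10$ or $\tau^2>1/2$, return $\widehat\mu$.
> 3. Let $W_Z(y,v)$ be the average over $x\in Z$ of the vote $\dfrac{\langle x-y,v\rangle}{\gamma(\|x-y\|+\alpha\tau)}$, clipped to $[-1,1]$.
> 4. Return the midpoint of the zero set of $W_Z(\cdot,v)$ on the line $\widehat\mu+\mathbb Rv$.

For the analysis, choose coordinates in which the prior is $G=\mathcal N(0,\Sigma)$.

**Lemma 4.2.** *With probability tending to one, every $Z\in B_k(X)$ gives $|\widehat\mu_1|=O(\alpha)$ and $\|\widehat\mu_\perp\|=O(\alpha\tau)$. If $\tau^2\le1/2$, then also $\|v-e_1\|=O(\alpha\tau)$ for a suitable sign of $v$. For $Z=X$, these errors tend to zero in probability.*

*Proof.* Empirical probabilities converge uniformly over halfspaces. So $\widehat G$ is within $3\alpha$ of $G$, and within $o(1)$ when $Z=X$. If two univariate Gaussian distribution functions differ by at most a small $\eta$, their means differ by $O(\eta)$ standard deviations and their variance ratio is $1+O(\eta)$. Applying this in every direction gives

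$$\|\Sigma^{-1/2}\widehat\mu\|=O(\alpha),\qquad\widehat\Sigma=\Sigma+\Sigma^{1/2}E\Sigma^{1/2},\qquad\|E\|=O(\alpha).$$

Projecting $\widehat\Sigma v=v$ onto $e_1^\perp$ yields $(1-\tau^2)\|v_\perp\|\le\tau\|E\|$. □

*Proof of Theorem 4.1.* If Step 2 returns, Lemma 4.2 gives consistency and gain $O(\alpha)$, which suffices in those cases. Assume it does not. Constants below are independent of $A$ until we fix $A$.

Consider the box

$$Y=\{y:\ |y_1|\le\sqrt A\,\alpha,\ \|y_\perp\|\le C_1\alpha\tau\}.$$

Since $A\alpha\le1/10$, a suitable $C_1$ makes $Y$ contain every point of $\widehat\mu+\mathbb Rv$ with $|y_1|\le\sqrt A\alpha$. We take $A\ge400$, and $\alpha_0$ small enough that $(C_1+1)\alpha\tau\le T/10$. The following estimates hold for all $Z\in B_k(X)$, with probability tending to one.

*Slope.* Call a unit vector $u$ *forward* if $u_1\ge1/2$. Consider the votes with direction $e_1$ as $y$ moves forward at unit speed. An unclipped vote falls at rate at least $0.4/(\gamma(\|x-y\|+\alpha\tau))$, so no vote rises. The same calculation along $v$ shows that $W_Z(\cdot,v)$ falls continuously from $1$ to $-1$ on the line. Hence Step 4 is well defined.

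Gaussian fourth moments give $\mathbb E\|x_\perp\|^4\le3T^4$. By the Paley–Zygmund and Markov inequalities, $\Pr(T/2\le\|x_\perp\|\le4T)\ge1/8$. Thus the set

$$\{x:\ |x_1|\le A\alpha/20,\ T/2\le\|x_\perp\|\le4T\}$$

has mass $\Omega(A\alpha)$. For large $A$, it retains $\Omega(A\alpha n)$ sample points after any $k$ are removed. Their votes are unclipped throughout $Y$ and fall at rate $\Omega(1/(A\alpha))$. Therefore:

**(S)** Along a forward segment in $Y$, the agents outside any set of size $k$ lower $W_Z(\cdot,e_1)$ at rate at least an absolute $c_1>0$.

*Error in the direction.* Replacing $e_1$ by $v$ changes a vote by at most $\|v-e_1\|/\gamma=O(\tau/A)\le1$. The vote does not change unless $|x_1-y_1|\le2\gamma(\|x-y\|+\alpha\tau)$. For $y\in Y$, this forces $|x_1|\le3\gamma(\|x_\perp\|+T)$, an event of mass $O(A\alpha)$. Counting also the $k$ arbitrary reports gives

$$|W_Z(y,v)-W_Z(y,e_1)|=O(\alpha\tau)\qquad(y\in Y).\tag{4.1}$$

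*Location.* By symmetry of $G$, $W_Z(0,e_1)=O(\alpha)$. For large $A$, (S) and (4.1) show that $W_Z(\cdot,v)$ has opposite signs at the two points of the line with $y_1=\pm\sqrt A\alpha$. So the outcome lies in $Y$. We now fix $A$.

*Incentives.* Let $\varepsilon=C_2(\alpha\tau+\gamma\alpha)=O(\alpha\tau+\alpha^2/T)$, with $C_2$ large. Suppose a lie takes $Z$ to $Z'$, moves the outcome from $y$ to $y'$, and gains every liar more than $\varepsilon$. Then $\|y'-y\|>\varepsilon$, while $\|y'_\perp-y_\perp\|=O(\alpha\tau)$. After a reflection we may assume that $y'-y$ points forward.

A liar at $x$ has $\|x-y\|>\varepsilon\ge\alpha\tau$. Convexity of distance gives

$$\varepsilon<\frac{\langle x-y,y'-y\rangle}{\|x-y\|}\le\frac{x_1-y_1}{\|x-y\|}(y_1'-y_1)+O(\alpha\tau).$$

Since $0<y_1'-y_1=O(\alpha)$, we get $x_1-y_1\ge2\gamma\|x-y\|$. So every liar's truthful vote at $(y,e_1)$ already has the largest possible value, $1$. By (S),

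$$W_{Z'}(y',e_1)\le W_Z(y,e_1)-c_1\varepsilon.$$

Both averages are $O(\alpha\tau)$ by (4.1), a contradiction for large $C_2$.

*Social cost.* For $Z=X$, we have $y_\perp\to0$, $v\to e_1$ and $W_X(0,e_1)\to0$ in probability. The votes are Lipschitz in $(y,v)$, uniformly in $x$ and $n$. Hence $W_X(y_1e_1,e_1)\to0$, and (S) gives $y_1\to0$. □

## 5 LOWER BOUNDS FOR GAUSSIAN PRIORS

**Theorem 5.1** (lower bound)**.** *For every $d\ge2$ and $\Sigma\succ0$ with $\lambda_1=1$, we have $\varepsilon^*(\Sigma,\alpha)=\Omega(\alpha\tau+\min\{\alpha,\alpha^2/T\})$.*

### 5.1 Known Orientation

The first term does not depend on uncertainty about the orientation.

**Proposition 5.2.** *If Definition 2.2 is restricted to translates of $\mathcal N(0,\Sigma)$, the optimal gain is $\Theta(\alpha\tau)$. Under the memberwise notion it is $\Theta(\alpha)$, with or without this restriction.*

*Proof.* Couple samples with means $0$, $\alpha\tau e_1/10$ and $\alpha\tau e_2/10$ so that, with probability tending to one, the last two differ from the first in at most $k/4$ entries. Their outcomes approach a triangle of least altitude $\Omega(\alpha\tau)$. Theorem 3.1 gives $\varepsilon=\Omega(\alpha\tau)$.

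For the upper bound, return the lower median of the first coordinates together with $\widehat\mu_\perp$. After any lie, some liar is no closer in the first coordinate. By Lemma 4.2, that liar gains $O(\alpha\tau)$.

Under the memberwise notion, $\widehat\mu$ has gain $O(\alpha)$. Conversely, suppose a coalition of at least two agents can produce both $y$ and $y'$. Place one member at each point. The outcome must then be within $\varepsilon$ of both, so $\|y-y'\|\le2\varepsilon$. Coupled samples with means $0$ and $\alpha e_1/10$ give $\varepsilon=\Omega(\alpha)$. □

### 5.2 Unknown Orientation

For the second term, consider an agent far from the principal axis, in a perpendicular direction. It prefers the right end of the axis at one tilt and the left end at the opposite tilt. We hold the outcome at a small central block while tilting the population back and forth. Each cycle transfers agents from the right to the left by way of the distant location. Eventually the outcome has a clear majority on its left, which we show is impossible.

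**Parameters.** Let $t>0$ be a sufficiently small absolute constant and $\kappa=\min\{1,\alpha/T\}$. Set

$$\varepsilon=t^6\alpha\kappa,\qquad\theta=t^3\kappa,\qquad\sigma=t\kappa,\qquad\omega=t\alpha,$$

$$\delta=\alpha/100,\qquad\beta=\delta/10^4,\qquad\rho=1/\sqrt{2\pi}.$$

Write $a\approx b$ if $a$ and $b$ differ by $O(\omega)$, with a constant independent of $t$. Such errors are negligible compared with $\beta$. Suppose that some mechanisms satisfy Definition 2.2 with this $\varepsilon$.

**Priors.** We use Gaussians $G$ whose covariance is $\Sigma$ rotated in the $(e_1,e_2)$-plane by an angle $\phi\in[-\theta,\theta]$. Write $\mu$ for the mean and $v=(\cos\phi,\sin\phi,0,\dots,0)$ for the axis. We allow two operations.

- Translate along $v$ by an integer multiple of $\varepsilon$, of length at most $3\delta$. A translation of length $s$ moves $G$ by at most $\rho s$ in total variation.
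- Rotate about $\mu$ by $\pm\theta/N$. Since $\Sigma\succ0$, we can fix an integer $N$ so that this moves $G$ by at most $\omega$ in total variation.

The proof uses a number of operations bounded independently of $n$. All priors that it might use therefore belong to a finite list fixed in advance.

**Samples.** Draw independent uniform points from the region under the maximum of the listed densities. Let $X^G$ consist of the locations of the first $n$ draws that lie under the density of $G$. Then $X^G\sim G^n$.

Call $x\in X^G$ a *core point* of $G$ if it was drawn before any sample was complete and

$$|\langle x-\mu,v\rangle|\ge\sigma\|x-\mu\|.$$

The first condition excludes $o(n)$ points. The second fails with probability at most $2\sigma T\le2\omega$, as one sees by conditioning on the component orthogonal to $v$. A core point satisfies $x_1-\mu_1=(1\pm t^2)\langle x-\mu,v\rangle$.

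Call a profile *near $G$* if it differs from $X^G$ in at most $k/4$ points, and call its outcome a *$G$-outcome*. For large $n$, we can fix a realization in which, for every listed $G$, the mechanism is weakly $(\varepsilon,k)$-group strategy-proof at $X^G$ and $\|f(X^G)-\mu\|\le\varepsilon$. We can also ensure the following for the priors we use.

- **(P1)** All but $O(\omega n)$ points of $X^G$ are core points. At most $(\mathrm{TV}(G,G')+\omega)n$ points of $X^G$ are missing from $X^{G'}$.
- **(P2)** For $|s|\le3\delta$, the numbers of core points with $x_1\le\mu_1+s$ and with $x_1\ge\mu_1+s$ are within $\beta n$ of $(\frac12+\rho s)n$ and $(\frac12-\rho s)n$, respectively.
- **(P3)** If $G'$ is $G$ translated by $sv$, with $0\le s\le3\delta$, then core points of $G$ missing from $X^{G'}$ have $x_1\le\mu_1+s/2+O(\omega)$.
- **(P4)** All $G$-outcomes lie within $O(\varepsilon)$ of a line $L_G$, whose unit direction is within $O(t^3\theta)$ of $v$.

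Properties (P1) and (P2) follow from the law of large numbers. For (P3), a missing core point lies where the density of $G$ exceeds that of $G'$, so $\langle x-\mu,v\rangle<s/2$. For (P4), apply Theorem 3.1. The line must pass within $O(\varepsilon)$ of $\mu$ and of the mean of a translate at distance $\approx\delta$.

The next three lemmas are proved in Appendix C. They, and (P3), also hold with left and right exchanged.

**Lemma 5.3** (preferences)**.** *Let $y,y'$ be $G$-outcomes with $y_1'\le y_1-\omega$. Let $\xi\le(y_1+y_1')/2$ satisfy $|\xi-\mu_1|\le\alpha$. Then every core point of $G$ with $x_1\le\xi-\omega$ gains more than $\varepsilon$ when $y$ moves to $y'$.*

**Lemma 5.4** (majorities)**.** *Let $Z$ consist of core points of $G$ and a block of at most $\delta n$ agents at a $G$-outcome $w$. Suppose $|w_1-\mu_1|\le2\delta$ and $\|f(Z)-w\|\le\varepsilon$. Then, for $s=\delta/200$, fewer than $(\frac12+s)n$ agents have $x_1\le w_1-s$.*

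**Lemma 5.5** (small corruptions)**.** *Replacing at most $\beta n$ points of $X^G$ leaves the outcome within $\delta/10$ of $\mu$.*

*Proof of Theorem 5.1.* By Proposition 5.2, it suffices to derive a contradiction in the setting above. Let

$$b=\lfloor\beta n\rfloor,\qquad m=\lfloor(\tfrac12-1.1\rho\delta)n\rfloor,\qquad J=\lceil1.2\rho\delta/\beta\rceil.$$

Choose $q$ so far along the positive $e_2$-axis that an agent at $q$ gains $y_2'-y_2\pm\varepsilon$ from any move between points $y,y'$ within $\alpha$ of listed means.

For $0\le j\le J$, a *$(G,j)$-state* is a profile $Z$ made of three groups:

- a block of $n-2m\le\delta n$ agents at a $G$-outcome $w$, where $\|f(Z)-w\|\le\varepsilon$ and $w_1-\mu_1\approx j\beta/\rho$;
- $m+jb$ *left* agents, at distinct core points with $x_1\le w_1-0.9\delta$;
- $m-jb$ *right* agents, at distinct core points with $x_1\ge w_1+0.9\delta$, except that $b$ of them may be at $q$.

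A $(G,0)$-state exists at angle $\theta$. Start from $X^G$, select the left and right agents using (P2), and move everyone else to $w=f(X^G)$. By (F2), the outcome stays within $\varepsilon$ of $w$.

*Relocating one side.* Keep the block of a state at $w$. Suppose the other agents occupy distinct core points of $G$, apart from at most $b$ at $q$. The block can then complete the profile to $X^G$ with at most $b$ points replaced. By Lemma 5.5 and (F2), the outcome is within $1.4\delta$ of $w$.

Take such a profile with outcome $\approx w$. Form another by relocating agents whose old and new positions all have $x_1\le w_1-0.9\delta$. The midpoint of the two outcomes lies to the right of $\xi=w_1-0.8\delta$. Suppose their first coordinates differed by at least $\omega$. By Lemma 5.3, all relocated agents in one of the two profiles would gain more than $\varepsilon$ by switching to the other, contrary to (F1). So by (P4) the outcome remains $\approx w$. The same argument applies on the right.

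At angle $\theta$, (P4) shows that a rightward move of at least $\omega$ gains an agent at $q$ at least $\omega\theta/2-O(\varepsilon)>\varepsilon$. Hence $q$ may serve as a right position in this argument at angle $\theta$. Likewise, it may serve as a left position at angle $-\theta$.

*Changing the prior.* Start from a $(G,j)$-state and let $j'\in\{j,j+1\}$, with $j'\le J$. Obtain $G'$ by at most one rotation, followed by a translation that makes $\mu_1'\approx w_1-j'\beta/\rho$. Then $\mathrm{TV}(G,G')\le2\beta$.

By (P1) and (P2), the common core points of $G$ and $G'$ include at least $(\frac12-\rho\delta+j'\beta-4\beta)n$ with $x_1\le w_1-\delta$. They also include at least $(\frac12-\rho\delta-j'\beta-4\beta)n$ with $x_1\ge w_1+\delta$. These numbers exceed $m+j'b$ and $m-j'b$.

Relocate the left agents to such points, and then the right agents that are not at $q$. Finally, move the block to the resulting outcome $w'\approx w$. For $j'=j$, this gives a $(G',j)$-state. Errors do not accumulate, because $\mu'$ and both margins are reset from the current $w$ at every transition.

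Two variants of this transition are available. At angle $\theta$, with nobody at $q$, the right relocation can send $b$ agents to $q$. At angle $-\theta$, the $b$ agents at $q$ can join the left relocation. The latter gives a $(G',j+1)$-state with nobody at $q$.

*The cycle.* At angle $\theta$, send $b$ right agents to $q$. Rotate to $-\theta$ in $2N$ transitions, move those agents to the left, and rotate back. Each cycle increases $j$ by one.

After $J$ cycles nobody is at $q$, and $|w_1-\mu_1|\le2\delta$. The number of left agents is

$$m+Jb\ge(\tfrac12+0.1\rho\delta-o(1))n>(\tfrac12+\delta/200)n.$$

This contradicts Lemma 5.4. □

## 6 CONCLUSION

For deterministic anonymous mechanisms, weak group strategy-proofness can escape robustness along only one line. For Gaussians with a dominant direction, we have determined up to constants what that line is worth. Three questions remain.

- What is the optimal gain when $\lambda_2+\dots+\lambda_d\gg\lambda_1$? Our lower bound still holds there, but our upper bound does not cover this case.
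- What changes if the coalition is fixed before sampling, or if gains are measured in expectation? Our Gaussian lower bounds do not address these models.
- Can the results be made effective? The constant in Theorem 3.1 comes from compactness, and we make no running-time claim for Algorithm 1.

## References

S. Barberà and M. Jackson. A characterization of strategy-proof social choice functions for economies with pure public goods. *Social Choice and Welfare*, 11, 1994.

S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7, 1990.

K. Border and J. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 50, 1983.

G. Bordes, G. Laffond, and M. Le Breton. Euclidean preferences, option sets and strategyproofness. *SERIEs*, 2, 2011.

L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Annals of Mathematics*, 131, 1990.

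G. Chichilnisky. Social choice and the topology of spaces of preferences. *Advances in Mathematics*, 37, 1980.

D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16, 1988.

E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, and L.-N. Hoang. On the strategyproofness of the geometric median. In *AISTATS*, 2023.

K. Georgiev and S. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. arXiv:2211.00724, 2022.

V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

J. Jia. Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394, 2026.

H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35, 1980.

P. Tang, D. Yu, and S. Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. In *EC*, 2020.

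M. Zampetakis and F. Zhang. Bayesian strategy-proof facility location via robust estimation. In *AISTATS*, 2023.

L. Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. *Review of Economic Studies*, 58, 1991.

## A Proof of Lemma 3.2

Suppose $g$ exists. By (SP), the function $\varphi_q(p)=g_{pq}(p)=\max_{p'}g_{p'q}(p)$ is convex, and $g_{pq}$ supports it at $p$. Define the *loss* $\ell(p,q)=H(p)-\varphi_q(p)\ge0$. For some $\Lambda$, all the functions $\ell(\cdot,q)$ and $H-a$, $a\in\mathcal A$, are $\Lambda$-Lipschitz. By (PO), $\ell(p,p)=0$.

**Step 1.** *For $p\ne q$, there is $z\in[p,q]$ with $g_{pq}(z)=H(z)$ such that, for every $p'\in[p,z)$, the functions $g_{p'q}$ and $g_{pq}$ agree on the line $pq$.*

Restrict both agents and all affine functions to this line. Write $g(s,t)$ for the outcome at positions $s<t$.

Fix $s_0<t_0$, and describe an outcome by its values $P$ at $s_0$ and $Q$ at $t_0$. Up to positive factors, agents near $s_0$ maximize $P+uQ$ and agents near $t_0$ maximize $Q+vP$. Here $u,v$ range over a small open interval about $0$, contained in $[-1/4,1/4]$. A convex function is the integral of its subgradient, so (SP) gives

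$$P(u,v)+uQ(u,v)=P(0,v)+\int_0^uQ(r,v)\,dr.$$

Let $\tilde P(u,v)=P(u,v)-P(u,0)-P(0,v)+P(0,0)$, and define $\tilde Q$ likewise. Then

$$\tilde P(u,v)=\int_0^u\big(\tilde Q(r,v)-\tilde Q(u,v)\big)\,dr.$$

Thus $\sup|\tilde P|\le\frac12\sup|\tilde Q|$. The symmetric inequality also holds, so both vanish. Hence $g(s,t)$ is locally a function of $s$ plus a function of $t$. Subdividing rectangles shows that, throughout $s<t$, increments in one variable do not depend on the other.

Call $s$ *left-active* if $g(\cdot,t)$ is nonconstant on every neighborhood of $s$. This does not depend on $t>s$. Define *right-active* points in the same way, using the second variable. We claim that a left-active $s_0$ cannot precede a right-active $t_0$.

Use the coordinates above. By (SP), raising $u$ from $u_1$ to $u_2$ raises $Q$ by some $\Delta\ge0$ and changes $P$ by $-\bar u\Delta$, where $\bar u\in[u_1,u_2]$. Similarly, raising $v$ from $v_1$ to $v_2$ raises $P$ by $\Delta'\ge0$ and changes $Q$ by $-\bar v\Delta'$. Doing both improves the utilities of types $u_1$ and $v_1$ by at least

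$$\tfrac{15}{16}\Delta'-(u_2-u_1)\Delta\qquad\text{and}\qquad\tfrac{15}{16}\Delta-(v_2-v_1)\Delta'.$$

Activity provides arbitrarily short intervals with $\Delta>0$ and with $\Delta'>0$. There are two cases.

- If $Q$ is continuous in $u$ and $P$ is continuous in $v$, choose intervals with $\Delta=\Delta'>0$.
- Otherwise, say $Q$ has a jump of size $\eta$ in $u$. Choose the $v$-interval with $\Delta'>0$ and $(v_2-v_1)\Delta'<\eta/2$. Then choose a $u$-interval around the jump with $(u_2-u_1)\Delta<\Delta'/2$.

In either case both improvements are positive, contrary to (PO). This proves the claim.

Given $s<t$, let $z$ be the infimum of the left-active points in $[s,t]$, or $t$ if there are none. No point of $[s,z)$ is left-active, and no point of $(z,t]$ is right-active. So $g(s',t')=g(s,t)$ as $s'$ and $t'$ approach $z$ from $s$ and $t$; an endpoint equal to $z$ stays fixed. Since $\ell(s',t')\le\Lambda|s'-t'|\to0$, this outcome equals $H$ at $z$.

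**Step 2.** *If $\ell(p,q)>0$, then $\ell(q,\cdot)$ is constant near $p$.*

For $p'$ near $p$, the point $z$ that Step 1 gives for $(p',q)$ is at distance at least $\ell(p,q)/(2\Lambda)$ from $p'$. Take a short segment $p_r=p_0+re$ that crosses the line $pq$ slightly beyond $p$, and let $a_r=g_{p_rq}$. We can choose the segment and $\lambda_0<1$ so that the points $q+\lambda(p_r-q)$, $\lambda\in[\lambda_0,1]$, cover a neighborhood of $p$, and the outcome at each of them agrees with $a_r$ on the line $p_rq$. Then

$$\Phi_\lambda(r):=\varphi_q\big(q+\lambda(p_r-q)\big)=(1-\lambda)a_r(q)+\lambda\Phi_1(r).$$

The function $a_r$ supports $\varphi_q$ at all these points. So $\lambda\langle\nabla a_r,e\rangle$ is a subgradient of the convex function $\Phi_\lambda$ at $r$. It follows that $\Phi_\lambda-\lambda\Phi_1$ is constant. Hence $a_r(q)$ is constant, as required.

**Step 3.** *Call $(p,q)$ a compromise if $\ell(p,q)>0$ and $\ell(q,p)>0$. Then $g$ is constant near every compromise.*

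Take small discs $U\ni p$ and $U'\ni q$. For $p'\in U$, the Lipschitz bound keeps $\ell(p',q)$ positive, so Step 2 gives $\ell(q,p')=\ell(q,p)$. For $q'\in U'$, the Lipschitz bound then keeps $\ell(q',p')$ positive, so Step 2 gives $\ell(p',q')=\ell(p',q)$.

Thus $g_{p'q'}$ supports $\varphi_q$ at $p'$. Symmetrically, it supports $\varphi_p$ at $q'$. Fixing a $q'$ where $\varphi_p$ is differentiable shows that $\varphi_q$ has the same subgradient throughout $U$. So $\varphi_q$ is affine on $U$, and every $g_{p'q'}$ equals this affine function.

**Step 4.** *There is no compromise in $\Omega\times\Omega$, where $\Omega=\{p\in D:H(p)\le2\}$.*

The set $\Omega$ is compact and convex, with $H=2$ exactly on its boundary. Suppose $(p,q)\in\Omega^2$ is a compromise, with outcome $a$. The set $V=\{r\in\Omega:a(r)=H(r)\}$ is closed and convex. It is nonempty by Step 1, and it contains neither $p$ nor $q$.

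We claim that $\Omega\setminus V$ is connected. From any of its points, moving directly away from a fixed point of $V$ reaches $\partial\Omega$ without meeting $V$. Also $a\le2$ on $\Omega$ and $a(0)\le0$. Hence $V\cap\partial\Omega=\{a=2\}\cap\Omega$ is empty, a point, or a boundary segment. Its complement in $\partial\Omega$ is connected, which proves the claim.

The set $\{r\in\Omega\setminus V:g_{rq}=a\}$ contains $p$ and is relatively open by Step 3. It is also relatively closed. At a limit point $r\notin V$, continuity gives $\ell(r,q)=H(r)-a(r)>0$. Step 2 then gives $\ell(q,r)=H(q)-a(q)>0$, and Step 3 gives $g_{rq}=a$.

Therefore $g_{qq}=a$. Since $q\notin V$, this contradicts $\ell(q,q)=0$.

**Step 5.** Let $p_\phi$ be the point with $H=1$ on the ray from $0$ at angle $\phi$. It depends continuously on $\phi$. Every $a\in\mathcal A$ has $a(0)\le0$, so $a\le0$ at one of $p_\phi,p_{\phi+\pi}$. At this pair, one agent therefore has loss at least $1$. By Step 4, the other has loss $0$.

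Say that $\phi$ *wins* if $p_\phi$ has loss $0$ at this pair. Exactly one of $\phi,\phi+\pi$ wins. So there are arbitrarily close angles $\phi,\psi$ such that $\phi$ wins and $\psi$ does not. For these,

$$\ell(p_{\phi+\pi},p_\phi)\ge1,\qquad\ell(p_\psi,p_{\psi+\pi})\ge1.$$

The Lipschitz bound now makes $(p_\phi,p_{\psi+\pi})$ a compromise, contrary to Step 4. □

## B Proof of Lemma 3.3

Identify the plane of the triangle with $\mathbb R^2$, and let $\Pi$ be the orthogonal projection onto it. On this plane, $H=\sup_{y\in R}a_y$ is finite and nonnegative. For $h>0$, let $S(p,h)$ be the closed convex hull of

$$\{\Pi y:\ y\in R,\ a_y(p)\ge H(p)-h\}.$$

This set lies in the disc about $p$ of radius $\sqrt{\|p\|^2+2h}$.

Suppose $S=S(p,h)$ contains the triangle. John's theorem gives a point $c$ and an invertible linear map $U$ with $c+U\mathbb B\subseteq S\subseteq c+2U\mathbb B$, where $\mathbb B$ is the unit disc. Set

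$$\Psi(q)=p+hU^{-\top}q,\qquad\tilde a_y(q)=\frac{a_y(p)-H(p)}h+\langle q,U^{-1}(\Pi y-c)\rangle.$$

This has the form required in the lemma, and $\tilde H(0)=0$. The outcomes defining $S$ have $\tilde a_y(0)\ge-1$, and the closed convex hull of their slopes lies between $\mathbb B$ and $2\mathbb B$. Hence $\tilde H(q)\ge\|q\|-1$. For $\|q\|\le5$, these outcomes have $\tilde a_y(q)\ge-11$, and

$$\|\Psi(q)-p\|\le20h/\operatorname{width}(S)\le20h/w.\tag{B.1}$$

Call $(p,h)$ *tame* if, whenever $\|q\|\le5$ and $\tilde a_y(q)\ge\tilde H(q)-1$,

$$\|\nabla\tilde a_y\|\le30(\tilde H(q)+12).$$

For a tame pair, $\log(\tilde H+12)$ is $30$-Lipschitz on the disc. So $\tilde H\le12e^{150}=:M$ there.

Start with $p_0=0$ and $h_0$ equal to the squared diameter of the triangle. Then $S(p_0,h_0)$ contains the triangle. If $(p_j,h_j)$ is not tame, take a violating pair $q,y$ and set

$$p_{j+1}=\Psi(q),\qquad h_{j+1}=h_j(\tilde H(q)+12)\ge11h_j.$$

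The new set $S_{j+1}$ contains both $S_j$ and $\Pi y$. In the normalized coordinates, $S_j$ has area at most $4\pi$, whereas $S_{j+1}$ has area at least $\|\nabla\tilde a_y\|>30h_{j+1}/h_j$. So $\operatorname{area}(S_j)/h_j$ at least doubles at each step.

We claim that this process stops. Otherwise, put $r_j^2=\|p_j\|^2+2h_j$. Since $\operatorname{area}(S_j)\le\pi r_j^2$, we have $h_j/r_j^2\to0$, and eventually $r_j\le2\|p_j\|$. Also $\operatorname{area}(S_j)\le2r_j\operatorname{width}(S_j)$. For large $j$, (B.1) then gives

$$\|p_{j+1}\|\le\|p_j\|\big(1+80h_j/\operatorname{area}(S_j)\big).$$

The ratios $h_j/\operatorname{area}(S_j)$ are summable, so $r_j$ stays bounded. This contradicts $h_j\to\infty$.

At the final, tame pair, (B.1) gives $\|p_j\|\le20\sum_{i<j}h_i/w\le2h_j/w$. One more application of (B.1) gives $\|\Psi(q)\|\le22h_j/w$. □

## C Proofs of Lemmas 5.3–5.5

*Proof of Lemma 5.3.* Replace $y,y'$ by the points of $L_G$ with the same first coordinates. This changes the gain by $O(\varepsilon)$. Let $c$ be their midpoint, $r\ge\omega$ their distance, and $u$ the rightward unit direction of $L_G$. Put $\Delta=c_1-x_1\ge\omega$.

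Since $\xi\in[x_1,c_1]$, both $|x_1-\mu_1|$ and $|c_1-\mu_1|$ are at most $\Delta+\alpha\le2\Delta/t$. The core condition and (P4) give $\|c-x\|=O(\Delta/(t\sigma))$. As $\|u-e_1\|=O(\theta)$ and $\theta/(t\sigma)=t$, we get $\langle c-x,u\rangle\ge\Delta/2$. The gain is

$$\frac{2r\langle c-x,u\rangle}{\|x-y\|+\|x-y'\|}\ge\frac{r\Delta}{2\|c-x\|+r}=\Omega(\omega t\sigma)=\Omega(\varepsilon/t^3).$$

For small $t$, this exceeds $\varepsilon$ even after the initial error is subtracted. □

*Proof of Lemma 5.4.* Suppose the conclusion fails, and call the block $P$. By (P2), $\mu_1\le w_1-s$. Translate $G$ to $G'$ with $\mu_1'\approx w_1-s/4$.

The halfspace $x_1\ge w_1+s/2$ contains at least $(\frac12-s)n$ core points of $G'$, by (P2). It contains at most $(\frac12-s)n-|P|$ points of $Z$. So we can choose there a set $P'$ of $|P|$ core points of $G'$ that do not occur in $Z$. Let $Z'$ be $X^{G'}$ with $P'$ moved to $w$. This profile is near both $G$ and $G'$.

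By (F2) and (P4), $f(Z')$ is within $s/4+O(\omega)$ of $w$. It cannot lie $\omega$ or more to the right of $f(X^{G'})$. Otherwise, all of $P'$ would gain more than $\varepsilon$ by moving from $X^{G'}$ to $Z'$, by the mirror image of Lemma 5.3 with $\xi=w_1+s/4$. Hence $f(Z')_1\approx w_1-s/4$.

Every point of $Z\setminus Z'$ is a core point of $G$ missing from $X^{G'}$. By (P3), it has $x_1\le w_1-5s/8+O(\omega)$. Lemma 5.3 with $\xi=w_1-s/2$ shows that all these points gain more than $\varepsilon$ when $Z$ becomes $Z'$. This contradicts (F1). □

*Proof of Lemma 5.5.* Take $\mu=0$. Let $S$ consist of the replaced agents and all non-core agents, so that $|S|\le2\beta n$. Let $R$ be the set of outcomes that $S$ can produce. It contains $f(X^G)\approx0$. We show that $y_1<\delta/20$ on $R$. The mirror argument and (P4) then finish the proof.

First suppose that $y\in R$ has $y_1\in[\delta/20,\delta]$. Move $S$ to $y$, so that the outcome is within $\varepsilon$ of $y$ by (F2). By (P2), at least

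$$(\tfrac12+\rho\delta/40-3\beta)n>(\tfrac12+\delta/200)n$$

agents have $x_1\le\delta/40$. This contradicts Lemma 5.4.

Now suppose that $R$ has a point with $y_1>\delta$. Let $a$ be the supremum of the first coordinates in $R$ below $\delta/20$, and $b$ the infimum of those above $\delta$. Place $S$ at the point $w\in L_G$ with $w_1=(a+b)/2+\delta/100$. By (F2) and (P4), the outcome has first coordinate $\approx b$.

Translate $G$ to $G'$ with $\mu_1'\approx\delta/4$. Let the agents outside $S$ whose points are missing from $X^{G'}$ report unused points of $X^{G'}$. The block $S$ can now complete the profile to $X^{G'}$. By (F2) and (P4), the new outcome $y'$ satisfies

$$\delta/4-O(\omega)\le y_1'\le2w_1-\delta/4+O(\omega)\le b-0.18\delta+O(\omega).$$

By (P3), the liars are core points with $x_1\le\delta/8+O(\omega)$. Lemma 5.3 with $\xi=\delta/5$ shows that they all gain more than $\varepsilon$, contradicting (F1). □
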